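\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\db}{\bar\partial}
\begin{document}

\begin{center}
{\LARGE\bf Asymptotic estimation of displaced thermal states without feedback\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Samples of a displaced thermal state are measured in many blocks of size $k$, by arbitrary POVMs fixed in advance. We study the asymptotic mean square error, in the worst case over the complex amplitude and locally in the expected photon number $N$. For the identity weight matrix, we prove that Hayashi's measurement is exactly optimal for every $k\ge2$ and every $N>0$. For the estimation of $N$ with $k=1$, the heterodyne is optimal if and only if $N\ge1/\sqrt2$, and the homodyne is optimal for $(\sqrt3-1)/2\le N\le1/\sqrt2$. As $N\to0$, both lose to the optimum by a factor of order $\log(1/N)$.
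\end{abstract}

\section{Introduction}
An estimator of a quantum state can draw on two resources. One is quantum correlation between samples, and the other is feedback from earlier data to later measurements. Hayashi \cite{Hay} compared them for the displaced thermal states with unknown complex amplitude $\zeta$ and unknown expected photon number $N$. His measurement concentrates the amplitude into one mode, applies the heterodyne to this mode, and counts photons in the others. It attains the right logarithmic derivative (RLD) bound $C^R$ \cite{YL,Hol} as the number of jointly measured samples grows. It needs no feedback and no prior knowledge of $\zeta$.

We ask how far this measurement can be improved, keeping these two properties, when only $k$ samples can be measured jointly. Bounds which are pointwise in the parameter are insufficient here, because they allow photon counting after a displacement by the true value $-\zeta$. We therefore study the worst case over $\zeta$, locally in $N$, in the limit of many blocks. Let $C_N^{[k]}(G)$ be the resulting normalized mean square error (MSE) for a weight matrix $G$.

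The answer has two parts. The first concerns simultaneous estimation. We prove that
\[
C_N^{[k]}(I)=C^R(I)+\frac{N(N+1)}{k(N+1)-1}\qquad(k\ge2,\ N>0),
\]
and that Hayashi's measurement attains this value. The second concerns the estimation of $N$ alone, with weight $G_0=\diag(0,0,1)$. For $k=1$ we obtain
\[
C_N^{[1]}(G_0)=
\begin{cases}
(N+1)^2, & N\ge1/\sqrt2,\\
2(N+\frac12)^2, & (\sqrt3-1)/2\le N\le1/\sqrt2,\\
(1+o(1))/(\kappa\log\frac1N), & N\to0 .
\end{cases}
\]
The constant $\kappa$ is given by an extremal problem on the zeros of entire functions. It is finite, and hexagonal grid states give $\kappa>3.77$.

The closest earlier result is due to Cenni, Lami, Ac\'{\i}n and Mehboudi \cite{CLAM}. They proved that the best \emph{Gaussian} measurement of the temperature of one mode is the heterodyne or the homodyne; see also \cite{GDB}. The first two values above, and their crossing point, are theirs. We show that for $N\ge(\sqrt3-1)/2$ an unknown amplitude makes these values optimal among \emph{all} POVMs fixed in advance, and that this is false for small $N$. Kumagai and Hayashi \cite{KH} and Lahiry \cite{Lah} treated minimax inference on $N$ when all samples are measured jointly. There the concentrated mode can be discarded. In our problem the concentrated modes of different blocks share their amplitude, and the task is to bound the information which they carry. For the role of feedback in estimating the purity of a spin 1/2 system, see \cite{BBMR}.

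In Section 2 we formulate the problem and reduce it to two Fisher informations of a density on the phase plane. In Section 3 we prove an inequality between them, derive the bounds, and construct estimators attaining them.

\section{Estimation theory without feedback}
Integrals over ${\bf C}$ are taken with respect to $dz:=d^2z/\pi$, and $\partial,\db$ are the derivatives in $z,\bar z$. Let $a$ be the annihilation operator on the one-mode space ${\cal H}$, and let $D(z)=\exp(za^*-\bar za)$. Our family is
\[
\rho_{\zeta,N}=\frac1N\int e^{-|\zeta-\alpha|^2/N}|\alpha\rangle\langle\alpha|\,d\alpha
=\sum_{j\ge0}P^N(j)\,D(\zeta)|j\rangle\langle j|D(\zeta)^*,
\]
where $P^N(j)=N^j/(N+1)^{j+1}$. As in \cite{Hay}, the parameters are $\zeta=(\theta^1+i\theta^2)/\sqrt2$ and $N=\theta^3>0$. The first expression gives the heat equation
\begin{equation}
\partial_N\rho_{z,N}=\partial\db\rho_{z,N}.\label{heat}
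\end{equation}
Throughout the paper $G=\diag(g_1,g_1,g_0)$ with $g_0,g_1\ge0$. We take from \cite{Hay} the value
\[
C^R(G)=2g_1(N+1)+g_0N(N+1)
\]
and a parameter-independent unitary $U_k$, made of beam splitters, such that
\begin{equation}
U_k\rho_{\zeta,N}^{\otimes k}U_k^*=\rho_{\sqrt k\zeta,N}\otimes\rho_{0,N}^{\otimes(k-1)}.\label{conc}
\end{equation}

\subsection{Non-feedback bound}
Divide $n=km$ samples into $m$ blocks. A {\it non-feedback estimator} ${\cal E}$ consists of POVMs $M_1,\dots,M_m$ on ${\cal H}^{\otimes k}$, one for each block, and a function $\hat\theta$ of all their outcomes. The POVMs may differ from each other, but none depends on the outcome of another. No unbiasedness is required. With $V_{\zeta,N}({\cal E})$ denoting the MSE matrix, we define the {\it non-feedback bound}
\[
C_N^{[k]}(G):=\lim_{R\to\infty}\lim_{\delta\to0}\liminf_{m\to\infty}\ \inf_{\cal E}\ \sup_{|\zeta|\le R,\ |N'-N|\le\delta}n\Tr GV_{\zeta,N'}({\cal E}).
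\]

\subsection{Reduction to the phase plane}
For a density operator $\sigma$ on ${\cal H}$, put
\[
Q(z)=\langle z|\sigma|z\rangle,\qquad p(z)=p_{\sigma,N}(z)=\tr\sigma\rho_{z,N}.
\]
Both are probability densities. We define
\[
X(\sigma):=\int\frac{|\partial p|^2}{p}\,dz,\qquad
Y(\sigma):=\int\frac{(\partial\db p)^2}{p}\,dz .
\]
By (\ref{heat}), $Y$ is the Fisher information of $p$ about $N$.

The function $p$ is the density of $\alpha+\xi$, where $\alpha$ has density $Q$ and $\xi$ is an independent centered complex Gaussian variable with $E|\xi|^2=N$. Each ratio $\partial^i\db^jp/p$ is thus a conditional expectation of a polynomial in $\xi,\bar\xi,1/N$. By Jensen's inequality, each moment of each ratio is bounded, uniformly in $\sigma$ and locally uniformly in $N$. The $N$-derivatives of the two integrands above are $p$ times polynomials in these ratios. Hence $X$ and $Y$ are locally bounded and locally Lipschitz in $N$, uniformly in $\sigma$.

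Let ${\cal K}_N\subset{\bf R}^2$ be the closed convex hull of the points $(X(\sigma),Y(\sigma))$. It is compact. Let $J^M(\zeta,N)$ be the Fisher information matrix of a POVM $M$ on ${\cal H}$, and put $w_\epsilon(\zeta)=\epsilon e^{-\epsilon|\zeta|^2}$. The next lemma plays the role which the Hunt--Stein theorem plays in \cite{KH}.

\begin{lemma}\label{avg}
As $\epsilon\to0$ and $N'\to N$, the point
\[
\int\Big(\tfrac12(J^M_{11}+J^M_{22}),\ J^M_{33}\Big)(\zeta,N')\,w_\epsilon(\zeta)\,d\zeta
\]
lies within distance $O(\sqrt\epsilon+|N'-N|)$ of ${\cal K}_N$, uniformly in $M$.
\end{lemma}

\begin{proof}
By the Lipschitz property it suffices to treat $N'=N$, with constants locally uniform in $N$. Put
\[
b_0=1+\epsilon N,\quad b_1=1+\epsilon(N+1),\quad t=b_0/b_1,\quad\gamma=(b_0b_1)^{-1/2},\quad L=b_1N,
\]
and $S=\sqrt{1-t}\;t^{a^*a/2}$. We have $t^{a^*a/2}|\alpha\rangle=e^{-(1-t)|\alpha|^2/2}|\sqrt t\alpha\rangle$. Completing the square in the Gaussian integral gives
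\begin{equation}
S\rho_{z,L}S=\gamma^2w_\epsilon(\gamma z)\,\rho_{\gamma z,N}.\label{att}
\end{equation}
Since $\tr S^2=1$, the Radon--Nikodym theorem for trace class valued measures gives $SM(d\omega)S=\sigma_\omega\,\nu(d\omega)$, with a probability measure $\nu$ and density operators $\sigma_\omega$. Write $p_\omega=p_{\sigma_\omega,L}$. By (\ref{att}), the likelihood of $M$ with respect to $\nu$ is
\[
\ell_\omega(\zeta)=\frac{p_\omega(\zeta/\gamma)}{\gamma^2w_\epsilon(\zeta)} .
\]
Under the prior $w_\epsilon$, the joint law of $\omega$ and $z=\zeta/\gamma$ is $p_\omega(z)\,dz\,\nu(d\omega)$. With $s_1=(\partial p_\omega/p_\omega)(z)$ and $s_2=(\partial\db p_\omega/p_\omega)(z)$, we get
\[
\frac{\partial\ell_\omega}{\ell_\omega}=\frac{s_1}{\gamma}+\epsilon\bar\zeta,\qquad
\frac{\partial\db\ell_\omega}{\ell_\omega}=\frac{s_2}{\gamma^2}+\frac{2\epsilon}{\gamma}\operatorname{Re}(\zeta s_1)+\epsilon+\epsilon^2|\zeta|^2 .
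\]
By (\ref{heat}), the squared $L^2$ norms of the left sides are the coordinates of the point in the lemma. Since $\|\zeta\|_4=O(\epsilon^{-1/2})$ and $\|s_1\|_4,\|s_2\|_2=O(1)$, they differ from $\|s_1\|_2^2$ and $\|s_2\|_2^2$ by $O(\sqrt\epsilon)$. The latter pair belongs to ${\cal K}_L$, and $L-N=O(\epsilon)$.
\end{proof}

Put
\[
c:=\frac{k-1}{N(N+1)},\qquad\Psi(x,y):=\frac{2g_1}{x}+\frac{kg_0}{c+y},
\]
where a term with zero weight is omitted.

\begin{lemma}\label{low}
$C_N^{[k]}(G)\ge\min_{{\cal K}_N}\Psi$.
\end{lemma}

\begin{proof}
We use the van Trees inequality \cite{GL}. Consider a smooth model with Fisher information $J$, and a prior density $\lambda$ such that $\sqrt\lambda$ is smooth and compactly supported. Then every estimator satisfies
\[
\int V^{ii}\lambda\ge\Big(\int J_{ii}\lambda+\int\frac{(\partial_i\lambda)^2}{\lambda}\Big)^{-1}.
\]
Our likelihoods are positive and smooth in all three parameters, as one sees from (\ref{att}) with a fixed $t$ close to $1$.

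The last $k-1$ factors in (\ref{conc}) are diagonal in the number basis. Hence the outcome of a block POVM $M$ can be simulated by counting photons in these modes, with result ${\bf j}$, and applying the POVM $\langle{\bf j}|U_kMU_k^*|{\bf j}\rangle$ to the first mode. Recording ${\bf j}$ can only increase the Fisher information. The counts give the information $c+O(\delta)$ about $N'$ and none about $\zeta$.

Choose a product prior under which $\sqrt k\zeta$ has a compactly supported density at most $(1+\epsilon)w_\epsilon$, and $|N'-N|\le\delta$. Apply Lemma \ref{avg} and average over ${\bf j}$, $N'$ and the blocks. We find a point $(x,y)\in{\cal K}_N$ such that the total information satisfies
\begin{align*}
\int(J_{11}+J_{22})\lambda&\le2n\big(x+O(\sqrt\epsilon+\delta)\big),\\
\int J_{33}\lambda&\le m\big(c+y+O(\sqrt\epsilon+\delta)\big).
\end{align*}
Now use the van Trees inequality and $A^{-1}+B^{-1}\ge4/(A+B)$. Let $m\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. The claim follows from the compactness of ${\cal K}_N$.
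\end{proof}

\section{Bounds for the displaced thermal states family}
\subsection{An inequality between the two Fisher informations}
Define
\[
r_j:=\frac{2(N+1)^j-1}{j}\quad(j\ge1),\qquad N_0:=\frac{\sqrt3-1}{2}.
\]

\begin{theorem}\label{main}
For every $N>0$ and every density operator $\sigma$, we have $NX<1$ and $N^2Y<1$. For all $u,v\ge0$,
\begin{equation}
\frac{uX}{1-NX}+\frac{vY}{1-N^2Y}\ \le\ K:=\max_{j\ge1}\Big(\frac{u}{(N+1)^{j-1}}+\frac{v}{r_j}\Big).\label{ineq}
\end{equation}
\end{theorem}

\begin{proof}
We use trigonometric polynomials, that is, finite linear combinations of the functions $e_\lambda(z)=e^{\lambda\bar z-\bar\lambda z}$. For such a function $\phi$, let $\tilde\phi$ be its convolution with $N^{-1}e^{-|z|^2/N}$, and let $T(\phi)=\int\phi(z)|z\rangle\langle z|\,dz$. Then
\[
\int\phi\,p\,dz=\int\tilde\phi\,Q\,dz,\qquad
\tilde e_\lambda=e^{-N|\lambda|^2}e_\lambda,\qquad
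T(e_\lambda)=e^{-|\lambda|^2/2}D(\lambda).
\]
We introduce two seminorms by
\[
\|\phi\|^2:=\int|\phi|^2Q\,dz,\qquad[\phi]^2:=\tr\sigma T(\phi)^*T(\phi).
\]
Both $\|\phi\|$ and $[\phi]$ are at least $|\int\phi Q\,dz|$. They satisfy
\begin{align}
\int|\phi|^2p\,dz&=\sum_{i,j\ge0}\frac{N^{i+j}}{i!\,j!}\|\partial^i\db^j\tilde\phi\|^2,\label{A}\\
\|\phi\|^2&=\sum_{l\ge0}\frac1{l!}[\partial^l\phi]^2.\label{B}
\end{align}
These are standard identities. The first is Parseval's formula for the Hermite expansion, and the second is a form of the product formula for anti-normally ordered operators (cf.\ \cite{Cob}). To verify them, polarize and insert a pair $e_\mu,e_\lambda$. They then reduce to
\begin{align*}
e^{-N|\lambda-\mu|^2}&=e^{-N|\lambda|^2-N|\mu|^2}e^{N\mu\bar\lambda}e^{N\bar\mu\lambda},\\
T(e_{\lambda-\mu})&=e^{\mu\bar\lambda}\,T(e_\mu)^*T(e_\lambda),
\end{align*}
and the last equation is the Weyl relation. From (\ref{B}) and the binomial theorem we also get
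\begin{equation}
\sum_{i\ge0}\frac{N^i}{i!}\|\partial^i\phi\|^2=\sum_{l\ge0}\frac{(N+1)^l}{l!}[\partial^l\phi]^2.\label{C}
\end{equation}

Let $h$ be a complex and $f$ a real trigonometric polynomial, and put
\[
x=\int(\db h)p\,dz=-\int h\,\db p\,dz,\qquad
y=\int(\partial\db f)p\,dz=\int f\,\partial\db p\,dz .
\]
In (\ref{A}) for $h$, keep only the terms $(i,0)$ and $(0,1)$. By (\ref{C}),
\begin{equation}
\int|h|^2p\,dz-N|x|^2\ge\sum_{l\ge0}\frac{(N+1)^l}{l!}[\partial^l\tilde h]^2.\label{hh}
\end{equation}
In (\ref{A}) for $f$, keep only the terms $(i,0)$, $(0,i)$ and $(1,1)$. Since $f$ is real, $\|\db^i\tilde f\|=\|\partial^i\tilde f\|$. By (\ref{B}) and (\ref{C}),
\begin{align}
\int f^2p\,dz-N^2y^2
&\ge2\sum_{i\ge0}\frac{N^i}{i!}\|\partial^i\tilde f\|^2-\|\tilde f\|^2\notag\\
&=\sum_{j\ge0}\frac{2(N+1)^j-1}{j!}[\partial^j\tilde f]^2
\ \ge\ \sum_{l\ge0}\frac{r_{l+1}}{l!}[\partial^{l+1}\tilde f]^2.\label{ff}
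\end{align}

Now take $\phi=\sqrt u\,\tilde h+\sqrt v\,\partial\tilde f$. The triangle and Schwarz inequalities give
\[
[\partial^l\phi]^2\le K\Big((N+1)^l[\partial^l\tilde h]^2+r_{l+1}[\partial^{l+1}\tilde f]^2\Big).
\]
Together with (\ref{B}), (\ref{hh}) and (\ref{ff}), this bounds $\|\phi\|^2$ from above. For a lower bound we apply (\ref{B}) to the complex conjugate:
\[
\|\phi\|^2=\|\bar\phi\|^2\ge[\partial\bar\phi]^2\ge\Big|\int(\db\phi)Q\,dz\Big|^2=|\sqrt u\,x+\sqrt v\,y|^2 .
\]
Therefore
\[
|\sqrt u\,x+\sqrt v\,y|^2\le K\Big(\int(|h|^2+f^2)p\,dz-N|x|^2-N^2y^2\Big).
\]
Trigonometric polynomials are dense in $L^2(p\,dz)$. Let $h\to-s\,\partial p/p$ and $f\to t\,\partial\db p/p$ in this space, with real $s,t$. Then $x\to sX$ and $y\to tY$, so that
\[
(\sqrt u\,sX+\sqrt v\,tY)^2\le K\big(s^2X(1-NX)+t^2Y(1-N^2Y)\big).
\]
With $u=v=1$, the choices $(s,t)=(1,0)$ and $(0,1)$ show that $NX<1$ and $N^2Y<1$. The choice $s=\sqrt u/(1-NX)$, $t=\sqrt v/(1-N^2Y)$ gives (\ref{ineq}).
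\end{proof}

For $v=0$ we recover the known bound $X\le1/(N+1)$ \cite{YL,Hol}. For $u=0$ we obtain
\begin{equation}
Y\le\frac1{N^2+\min_jr_j}.\label{Ybound}
\end{equation}
The left side of (\ref{ineq}) is convex in $(X,Y)$, so the inequality holds on all of ${\cal K}_N$.

We record some properties of $r_j$. Bernoulli's inequality gives $r_j>2N$. A direct calculation gives
\[
r_1=2N+1,\qquad r_2-r_1=N^2-\tfrac12,\qquad r_3-r_2=\tfrac16(2N+1)(2N^2+2N-1).
\]
For $N\ge N_0$, the convex function $j\mapsto2(N+1)^j-1-jr_2$ vanishes at $j=2$ and is nonnegative at $j=3$. Hence
\begin{equation}
r_j\ge r_2\qquad(j\ge2,\ N\ge N_0).\label{rj}
\end{equation}

\subsection{Simultaneous estimation of $\zeta$ and $N$}
\begin{theorem}\label{joint}
Assume one of the following conditions:
\begin{itemize}
\item[(a)] $N\ge1/\sqrt2$, with any $k\ge1$ and any $g_0,g_1\ge0$;
\item[(b)] $k\ge2$ and $g_0\le kg_1$, with any $N>0$;
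\item[(c)] $k=1$, $g_0\le g_1$ and $N\ge N_0$.
\end{itemize}
Then
\begin{equation}
C_N^{[k]}(G)=C^R(G)+g_0\,\frac{N(N+1)}{k(N+1)-1},\label{exact}
\end{equation}
and this value is attained by applying Hayashi's measurement to every block.
\end{theorem}

\begin{proof}
The estimator is given in Section \ref{constr}; here we prove the lower bound. Put $P=\big((N+1)^{-1},(N+1)^{-2}\big)$. The right side of (\ref{exact}) equals $\Psi(P)$. Let $\Lambda(X,Y)$ be the left side of (\ref{ineq}) with
\[
u=2g_1,\qquad v=\frac{g_0kN^2(2N+1)^2}{(k(N+1)-1)^2}.
\]
For this choice the gradient of the convex function $\Psi+\Lambda$ vanishes at $P$. Thus $\Psi\ge\Psi(P)+\Lambda(P)-\Lambda$ on ${\cal K}_N$. Moreover $\Lambda(P)=u+v/r_1$. By Lemma \ref{low} and Theorem \ref{main}, it suffices to show that the maximum in (\ref{ineq}) occurs at $j=1$. This follows from
\begin{equation}
v\Big(\frac1{r_j}-\frac1{r_1}\Big)\le\frac{2g_1N}{N+1}\qquad(j\ge2),\label{cond}
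\end{equation}
which we check in each case.

In case (a), we have $r_j\ge r_2\ge r_1$, and the left side is not positive.

In case (b), we have $k(N+1)-1\ge k(2N+1)/2$, so that $v\le4g_0N^2/k\le4g_1N^2$. Since $r_j>2N$, the left side is at most $v/(2N(2N+1))\le2g_1N/(2N+1)$.

In case (c), we have $v=g_0r_1^2$. By (\ref{rj}), the left side is at most $g_0(r_1/r_2)(r_1-r_2)$. Here $r_1/r_2\le2/(N+1)$, and $r_1-r_2=\frac12-N^2\le N$ because $N\ge N_0$.
\end{proof}

\subsection{Estimation of the expected photon number $N$}
We now take $G=G_0$, so that $\zeta$ is a nuisance parameter. Put $\Phi(N):=\sup_\sigma Y(\sigma)$.

\begin{theorem}\label{number}
For every $k\ge1$ and $N>0$,
\begin{equation}
C_N^{[k]}(G_0)=k\Big(\frac{k-1}{N(N+1)}+\Phi(N)\Big)^{-1}.\label{CN}
\end{equation}
We have $\Phi(N)=1/(N+1)^2$ if and only if $N\ge1/\sqrt2$, and $\Phi(N)=2/(2N+1)^2$ for $N_0\le N\le1/\sqrt2$.
\end{theorem}

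\begin{proof}
Lemma \ref{low} gives the lower bound in (\ref{CN}), and Section \ref{constr} gives the upper bound. If $\sigma$ is a squeezed vacuum, then $p$ is Gaussian, with variances $N+\frac12+\frac12e^{\pm2s}$ in the coordinates $\theta^1,\theta^2$. Hence
\[
Y=\frac12\sum_\pm\Big(N+\frac12+\frac12e^{\pm2s}\Big)^{-2}.
\]
Taking $s=0$ and $s\to\infty$, we get for every $N$
\[
\Phi(N)\ge\max\Big\{\frac1{(N+1)^2},\frac2{(2N+1)^2}\Big\}=\frac1{N^2+\min(r_1,r_2)}.
\]
The second entry is the strictly larger one exactly when $N<1/\sqrt2$. For $N\ge N_0$, the reverse inequality follows from (\ref{Ybound}) and (\ref{rj}).
\end{proof}

In particular, the threshold in Theorem \ref{joint}(a) cannot be lowered for any $k$.

\subsection{Small expected photon number}
For a unit vector $\psi$, the function $F(z)=e^{|z|^2/2}\langle\psi|z\rangle$ is entire and satisfies $\int|F|^2e^{-|z|^2}dz=1$. Every such function arises in this way. We define
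\[
\kappa(\psi):=\sum_{w:\,F(w)=0}|F'(w)|^2e^{-|w|^2},\qquad\kappa:=\sup_\psi\kappa(\psi).
\]

\begin{theorem}\label{small}
The constant $\kappa$ is finite, and $\Phi(N)=(\kappa+o(1))\log(1/N)$ as $N\to0$. With Dedekind's function $\eta$,
\[
\kappa\ge4\sqrt2\,\pi\,(\sqrt3/2)^{3/2}\,|\eta(e^{i\pi/3})|^6>3.77 .
\]
\end{theorem}

\begin{proof}
Since $Y$ is convex in $\sigma$, it suffices to consider $\sigma=|\psi\rangle\langle\psi|$. Below, $C$ denotes absolute constants and $N\le1$. We have $p=\sum_jP^N(j)Q_j$, where $Q_j(z)=|\langle\psi|D(z)|j\rangle|^2$ is a probability density bounded by $1$. Put
\[
F_z(\xi):=F(z+\xi)e^{-\bar z\xi-|z|^2/2}=c_0+c_1\xi+\cdots .
\]
Then $|c_0|^2=Q_0(z)$, $|c_1|^2=Q_1(z)$ and $|F_z(\xi)|^2=e^{|\xi|^2}Q_0(z+\xi)$. At a zero $w=z+\xi$ of $F$,
\[
Q_1(w)=|F'(w)|^2e^{-|w|^2}=|F_z'(\xi)|^2e^{-|\xi|^2}.
\]
Let $B(z)=\sup_{|\xi|\le1}(|F_z'(\xi)|+|F_z''(\xi)|)$. Then $|c_1|\le B(z)$, and for $|\xi|\le1$,
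\begin{equation}
|F_z(\xi)-c_0-c_1\xi|\le\tfrac12B(z)|\xi|^2,\qquad|F_z'(\xi)-c_1|\le B(z)|\xi|.\label{tay}
\end{equation}
Cauchy's estimates give $B(z)^2\le C\int_{|w-z|\le2}Q_0(w)\,dw$. Hence
\begin{equation}
\int\sup_{|w-z|\le1}B(w)^2\,dz\le C.\label{max}
\end{equation}

(1) {\it Finiteness.} Only simple zeros contribute to $\kappa(\psi)$. For such a zero $w$, put $d_w=Q_1(w)^{1/2}/B(w)\le1$. By (\ref{tay}), no other zero lies within distance $d_w$ of $w$. The discs $|z-w|<d_w/2$ are therefore disjoint, and they have measure $d_w^2/4$. Thus (\ref{max}) gives $\kappa(\psi)=\sum_wd_w^2B(w)^2\le C$.

(2) {\it Upper bound.} Put $q=N/(N+1)$. Split $p$ into $p_*=(Q_0+qQ_1)/(N+1)$ and the terms with $j\ge2$. The expression $(\partial_Np)^2/p$ is subadditive in $p$. The terms with $j\ge2$ contribute at most $\sum_{j\ge2}(\partial_NP^N(j))^2/P^N(j)\le C$. Also
\[
\partial_N\log p_*=-\frac1{N+1}+\frac1{(N+1)^2}\,\frac{Q_1}{Q_0+qQ_1},
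\]
where the two terms have opposite signs. Consequently
\begin{equation}
Y\le C+\int\frac{Q_1^2}{Q_0+qQ_1}\,dz.\label{two}
\end{equation}
Fix $0<\beta\le1/4$, and ignore the null set where $c_0=0$. At points with $|c_0|B(z)\ge\beta|c_1|^2$, the integrand is at most $B(z)^2/\beta^2$. These points contribute at most $C/\beta^2$.

At any other point, put $d=|c_0/c_1|$, so that $dB(z)<\beta|c_1|$ and $d<\beta$. On the circle $|\xi|=2d$ we have $|c_0+c_1\xi|\ge|c_1|d$, while the first error in (\ref{tay}) is at most $2\beta|c_1|d$. By Rouch\'e's theorem, $F_z$ has a zero $\xi$ with $|\xi|<2d$. Using (\ref{tay}) again, we get
\[
|\xi|\le(1+2\beta)d,\qquad|F_z'(\xi)|\ge(1-2\beta)|c_1|.
\]
Thus $w=z+\xi$ is a zero of $F$ with $|z-w|\le1$, and the integrand in (\ref{two}) is
\[
\frac{|c_1|^2}{d^2+q}\le(1+C\beta)\frac{Q_1(w)}{|z-w|^2+q}.
\]
Integrating over the unit disc around each zero, we obtain
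\[
Y\le(1+C\beta)\,\kappa\log(1+1/q)+C/\beta^2
\]
uniformly in $\psi$. Letting $N\to0$ and then $\beta\to0$ gives $\limsup\Phi(N)/\log(1/N)\le\kappa$.

(3) {\it Lower bound.} Fix $\psi$ and $\beta$. Uniformly in $z$, we have $p\le Q_0+N$ and $\partial_Np=Q_1-Q_0+O(N)$. On a small fixed disc around a simple zero $w$, and for small $N$, it follows that
\[
\frac{(\partial_Np)^2}{p}\ge\frac{(1-\beta)^2Q_1(w)^2}{(1+\beta)Q_1(w)|z-w|^2+N}.
\]
The integral of the right side over the disc is $\frac{(1-\beta)^2}{1+\beta}Q_1(w)\log(1/N)+O(1)$. Summing over any finite set of zeros, with disjoint discs, and letting $\beta\to0$ gives $\liminf\Phi(N)/\log(1/N)\ge\kappa(\psi)$.

(4) {\it Grid states.} We use states of the type introduced in \cite{GKP}, which were applied to displacement estimation in \cite{DTW,Han}. Let $\tau=e^{i\pi/3}$, $b=\operatorname{Im}\tau$, and
\[
\vartheta(\xi)=\sum_{l\in{\bf Z}+1/2}e^{\pi i\tau l^2+2\pi il(\xi+1/2)},\qquad
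\Theta(z)=e^{z^2/2}\,\vartheta\big(z\sqrt{b/\pi}\big).
\]
The zeros of $\vartheta$ form the lattice ${\bf Z}+\tau{\bf Z}$, the function $|\vartheta(\xi)|^2e^{-2\pi(\operatorname{Im}\xi)^2/b}$ is periodic under this lattice, and $|\vartheta'(0)|=2\pi|\eta(\tau)|^3$ \cite{Mum}. Hence $W=|\Theta|^2e^{-|z|^2}$ is periodic under the lattice of zeros of $\Theta$, whose cell has $dz$-measure $1$. At every zero,
\[
|\Theta'(w)|^2e^{-|w|^2}=4\pi b|\eta(\tau)|^6 .
\]
By Parseval's formula in $\operatorname{Re}\xi$, the mean of $W$ is $\int_{\bf R}e^{-2\pi bs^2}ds=(2b)^{-1/2}$.

Take $F(z)=\Theta(z/\sqrt{1+\epsilon})$. As $\epsilon\to0$,
\begin{align*}
\int|F|^2e^{-|z|^2}dz&=(1+\epsilon)\int We^{-\epsilon|z|^2}dz\sim\frac{(2b)^{-1/2}}{\epsilon},\\
\sum_{F(w)=0}|F'(w)|^2e^{-|w|^2}&=\frac{4\pi b|\eta(\tau)|^6}{1+\epsilon}\sum_{\Theta(w)=0}e^{-\epsilon|w|^2}\sim\frac{4\pi b|\eta(\tau)|^6}{\epsilon}.
\end{align*}
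The ratio tends to the stated constant. Its numerical value follows from
\[
|\eta(\tau)|^6=e^{-\pi\sqrt3/4}\prod_{j\ge1}\big(1-(-e^{-\pi\sqrt3})^j\big)^6>0.26327 .\qedhere
\]
\end{proof}

By Theorems \ref{number} and \ref{small},
\[
\frac{C_N^{[1]}(G_0)}{C^R(G_0)}\sim\frac1{\kappa N\log(1/N)}\qquad(N\to0),
\]
whereas $C_N^{[2]}(G_0)\le2C^R(G_0)$ for all $N$. Without feedback, the gain from measuring two samples jointly is therefore unbounded.

We also see that Theorem \ref{joint}(c) needs some lower limit on $N$. Use a fixed fraction of the samples for the heterodyne and the rest for estimating $N$. Optimizing the fraction gives
\[
C_N^{[1]}(I)\le\Big(\sqrt{2(N+1)}+\Phi(N)^{-1/2}\Big)^2 .
\]
This tends to $2$ as $N\to0$, while the right side of (\ref{exact}) tends to $3$.

\subsection{Construction of estimators attaining the bounds}\label{constr}
Let $N'$ be the true photon number. The following steps attain (\ref{exact}). The first two are the measurement of \cite{Hay}.

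(1) Apply $U_k$ to every block and count photons in its last $k-1$ modes.

(2) Apply the heterodyne to the first mode of every block. The outcomes $\omega_1,\dots,\omega_m$ are complex Gaussian with mean $\sqrt k\zeta$ and variance $N'+1$. Let $\omega_*$ be their average.

(3) Put $\hat\zeta=\omega_*/\sqrt k$. Then $V^{11}+V^{22}=2(N'+1)/n$.

(4) The statistic $(m-1)^{-1}\sum_i|\omega_i-\omega_*|^2-1$ is unbiased for $N'$ and has variance $(N'+1)^2/(m-1)$. For $k\ge2$, the mean photon count is an independent unbiased estimator with variance $N'(N'+1)/(m(k-1))$. Combine them with weights inversely proportional to their variances at $N'=N$.

The error does not depend on $\zeta$, and $n\Tr GV\to\Psi(P)$ as $m\to\infty$ and $\delta\to0$. This completes the proof of Theorem \ref{joint}. If the homodyne is used in step (2), the sample variance minus $\frac12$ estimates $N'$ with variance $2(N'+\frac12)^2/(m-1)$. This attains (\ref{CN}) for $N_0\le N\le1/\sqrt2$.

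To approach (\ref{CN}) for arbitrary $N$, fix $\sigma$ and a real trigonometric polynomial $f$ close to $\partial_Np/p$ in $L^2(p\,dz)$. Keep step (1) and continue as follows.

(2$'$) Apply the heterodyne to the first mode of $\lceil m^{3/4}\rceil$ blocks. The average outcome is $\omega_*=\sqrt k\zeta+\Delta$, with $E|\Delta|^4=O(m^{-3/2})$.

(3$'$) In each remaining block, draw and record a uniform sign $e=\pm1$. Apply the POVM $D(\omega)\sigma_eD(\omega)^*d\omega$ to the first mode, where $\sigma_1=\sigma$ and $\sigma_{-1}=(-1)^{a^*a}\sigma(-1)^{a^*a}$. Then $Z=e(\sqrt k\zeta-\omega)$ has density $p_{\sigma,N'}$ and is independent of $e$.

(4$'$) After all measurements, average over these blocks the statistic
\[
f\big(e(\omega_*-\omega)\big)+\frac{\text{total photon count of the block}}{N(N+1)}.
\]

Let $\mu(N')$ and $s^2(N')$ be the mean and variance of this statistic when $\Delta=0$. Both are smooth in $N'$. By the choice of $f$, the numbers $\mu'(N)$ and $s^2(N)$ are as close to $c+Y(\sigma)$ as we wish. The first term of the statistic is $f(Z+e\Delta)$. Given $\Delta$, the mean is $\mu(N')+O(|\Delta|^2)$, because the linear term cancels on averaging over $e$. The conditional variance is $s^2(N')+O(|\Delta|)$. The average therefore estimates $\mu(N')$ with MSE $s^2(N')/m+o(1/m)$, uniformly in $\zeta$ and in $|N'-N|\le\delta$.

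For small $\delta$, project the average onto the interval $\mu([N-\delta,N+\delta])$ and apply $\mu^{-1}$. As $m\to\infty$ and $\delta\to0$, the limit of $nV^{33}$ is at most $ks^2(N)/\mu'(N)^2$, which is arbitrarily close to $k/(c+Y(\sigma))$. The value $\omega_*$ enters only the data processing, so no feedback is used. This completes the proof of Theorem \ref{number}.

\section{Conclusion}
We have studied the asymptotic error for displaced thermal states without feedback, in the worst case over the amplitude. For the identity weight, Hayashi's measurement cannot be improved at any block size $k\ge2$. For the photon number alone, its heterodyne is optimal exactly when $N\ge1/\sqrt2$. Replacing it by the homodyne is optimal from this point down to at least $N_0$, and for small $N$ the zeros of the Husimi function of $\sigma$ govern the best choice.

We have not determined $\Phi(N)$ for $N<N_0$ beyond its leading behavior at $0$, and we do not claim that $N_0$ is the true end of the homodyne range. It remains to decide whether the hexagonal lattice gives the exact value of $\kappa$, and to treat weight matrices which distinguish the two quadratures.

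\end{document}
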